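# Detachment under Cumulative Information-Gain Bonuses: A Superpolynomial Lower Bound for Clipped On-Policy Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) agents often explore by adding a novelty bonus, computed from all past data, to the reward of an on-policy optimizer. We prove that this combination can fail without any function approximation. We consider tabular policies that start uniform, change only at visited states, and take bounded steps guided by an exact critic. Per-state forms of PPO-clip and of conservative policy iteration are examples. For every large $K$, we construct one MDP of size $\mathrm{poly}(K)$ in which, with high probability, every such learner using the information-gain bonus sees no reward for $2^K$ episodes. This holds for every constant step size and batch size, all bonus weights above $2^{-K}$, and all regularization levels in $[1,2^K]$. A second construction covers the RBF kernel, its random Fourier features, and the posterior standard deviation bonus. In contrast, conservative policy iteration with an accurate critic and a tabular bonus computed from the last batch alone solves every finite acyclic MDP in polynomially many episodes.

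## 1 Introduction

Exploration bonuses were designed for agents that plan. If a state is rarely visited, its bonus is large, and a planner finds a route to it. Deep RL keeps the bonus but usually replaces the planner with an on-policy optimizer such as PPO (Schulman et al., 2017). Random Feature Information Gain (RFIG), introduced by Radji and Maillard (2025), is a transparent instance. Its bonus is the information gain of a Gaussian process, obtained in closed form from a covariance matrix that accumulates over training. Their analysis bounds the error caused by random features. It does not say whether the resulting agent explores.

**Research question.** An on-policy optimizer improves its behavior only where it currently goes. A cumulative bonus remembers every place it has ever been. The route to a novel region can therefore be uninteresting to the bonus and also absent from the policy. Ecoffet et al. (2021) call the loss of such a route *detachment*. The bonus of an abandoned route does not decay while other bonuses do, so one might expect the problem to correct itself.

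> *With an exact bonus, an exact critic and well-tuned hyperparameters, does a clipped on-policy learner explore every finite MDP in polynomial time?*

**Interesting directions.** Information gain lets us examine this question exactly. Visiting a state $n$ times reduces its bonus to about $1/n$, so the relative bonuses of frequently visited states change only when the total experience grows by a constant factor. An environment that causes one further detachment at each such growth can keep the learner away for an exponentially long time.

**Contributions.** We answer the question negatively for the learners defined by Assumptions 1–3.

- Theorem 5 gives a tabular MDP of size $\mathrm{poly}(K)$ on which they all need more than $2^K$ episodes. The same MDP works for every step size and batch size, and for an exponentially wide range of the other hyperparameters.
- Theorem 6 proves the same for the RBF kernel and for polynomially many fixed random Fourier features. It also covers each power $\alpha\in(0,1]$ of the posterior variance.
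- Theorem 7 shows that accumulation is responsible. One of these learners becomes efficient on all finite acyclic MDPs when its counts are reset after each batch.

To our knowledge, this is the first superpolynomial lower bound for on-policy learning with a novelty bonus that holds uniformly over such tuning.

**Outline.** Section 3 defines the learners. Section 4 gives the construction and the lower bounds, and Section 5 studies forgetting. Full proofs are in Appendix A.

## 2 Related Work

**Bonuses with planning.** Kolter and Ng (2009) show that bonuses decaying faster than $n^{-1/2}$ can leave a planner suboptimal, by an amount that depends on the bonus weight. Ménard et al. (2021) show that suitably weighted $1/n$ bonuses are efficient for reward-free exploration. Our obstruction has a constant optimality gap, and it disappears under planning.

**Provable policy optimization.** PC-PG (Agarwal et al., 2020) restarts from a stored cover of past policies. Its authors also report that PPO with random network distillation (Burda et al., 2019) can fail on a combination lock. Optimistic NPG (Liu et al., 2023) discards old data, but uses an optimistic critic and updates the policy at every state. Lin et al. (2026) study optimistic actor-critic methods with log-linear policies. The learners we study have neither a cover nor an optimistic critic.

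**Lower bounds.** Li et al. (2023) prove that softmax policy gradient, without a bonus, can take exponential time. Krishnamurthy et al. (2025) give information-theoretic barriers for agnostic policy learning in large state spaces. Our instances have polynomial size and are easy for standard tabular algorithms. Moving to the least-visited neighbor can be superpolynomially slow (Koenig and Szymanski, 1999), but that rule ignores future bonuses, which our critic evaluates exactly. Forcing a sequence of ever longer phases is an idea we take from Li et al. (2023) and from the lower bound for fictitious play of Panageas et al. (2023).

## 3 Background on Information Gain and On-Policy Learning

**Episodic MDPs.** An MDP has $S$ states, $A$ actions, a start state and a terminal state $\bot$. It is acyclic, so no episode visits a state twice. Rewards $r(s)\ge0$ sum to at most one along every path. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $d^\pi(s)$ for the probability of visiting $s$.

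**Information gain.** Given features $\phi$, past states $x_1,\dots,x_n$ and $\lambda>0$, let
$$
w(s)=\phi(s)^\top\Big(\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top\Big)^{-1}\phi(s).
$$
The posterior variance at $s$ is $\lambda w(s)$, and the information gain is $\frac12\log(1+w(s))$. For one-hot features, $w(s)=1/(n(s)+\lambda)$, where $n(s)$ is the visit count. We consider bonuses proportional to $B(w)=\log(1+w)$, for which we set $\alpha=1$, or to $B(w)=w^\alpha$ with $\alpha\in(0,1]$.

> **Algorithm 1 (on-policy learning with a cumulative bonus).** Let $\pi_1$ be uniform. For $t=1,2,\dots$:
> 1. Run $N$ episodes with $\pi_t$.
> 2. Compute $w_t$ from all states in batches $1,\dots,t-1$, and set $b_t=\beta_tB(w_t)$.
> 3. Let $Q_t(s,a)$ be the expected sum of $r+b_t$ over the states that follow $s$, when $a$ is taken and $\pi_t$ is then followed.
> 4. Use $Q_t$ to obtain $\pi_{t+1}$.

The state $\bot$ enters the data once per episode and earns neither reward nor bonus. The weight $\beta_t$ may depend on the data, which covers rescaling the bonus by a running statistic. This is the loop of Radji and Maillard (2025), with fixed features, no subsampling, no discounting and an exact critic.

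**Clipped on-policy learners.** The update has a step size $\eta\in(0,1]$, a slack $\kappa\ge1$ and a tolerance $\xi\ge0$. It is arbitrary apart from three conditions.

**Assumption 1 (Locality).** *If $s$ is not visited in batch $t$, then $\pi_{t+1}(\cdot|s)=\pi_t(\cdot|s)$.*

**Assumption 2 (Trust region).** *At every state, $\pi_{t+1}(\cdot|s)$ is within total variation distance $\eta$ of $\pi_t(\cdot|s)$.*

**Assumption 3 (Progress).** *Suppose that $s$ is visited in batch $t$ and that $Q_t(s,\cdot)$ takes exactly two values $Q^+>Q^-$, with $g=1-Q^-/Q^+\ge\xi$. Then the total probability $p$ of the better actions becomes*
$$
p'\ge\max\big\{p,\ \min\{1/2,\ p+\eta g/\kappa\}\big\}.
$$

Two standard rules qualify when applied at the visited states. Conservative policy iteration (CPI; Kakade and Langford, 2002) sets $\pi_{t+1}=(1-\eta)\pi_t+\eta\pi^+$, where $\pi^+$ is $\nu$-greedy for $Q_t$. Per-state PPO-clip maximizes
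$$
\sum_a\pi_t(a|s)\min\big\{\varrho_a\,\mathrm{Adv}_t(s,a),\ \mathrm{clip}(\varrho_a,1-\eta,1+\eta)\,\mathrm{Adv}_t(s,a)\big\},\qquad \varrho_a=\frac{\pi(a|s)}{\pi_t(a|s)},
$$
subject to $\pi(a|s)\ge\nu/A$, and returns a maximizer nearest to $\pi_t$ in total variation. Here $\mathrm{Adv}_t$ is the advantage function of $Q_t$.

**Proposition 4.** *CPI with $\nu\in[0,1/4]$ and per-state PPO-clip with $\nu\in(0,1/4]$ satisfy Assumptions 1–3 with $\kappa=4$ and $\xi=0$. CPI also satisfies them with tolerance $\xi$ if its critic has relative error at most $\xi/2$.*

## 4 Detachment under Information Gain

### 4.1 Construction

Fix a large integer $K$ and set
$$
\Lambda=3K,\quad L=288K^9,\quad G=KL,\quad A=8G,\quad \ell=2\Lambda(2K+1),\quad \zeta=G^{-2/\alpha},\quad \tau_j=\zeta^{-6(j-1)}.
$$
One more integer $m=\mathrm{poly}(K)$ is chosen in the proof. One action is *special*. The other $A-1$ actions are identical, and we call them *ordinary*.

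- **Lures.** Lure 1 is a path of $G^2m$ states. Lures $2,\dots,K$ are paths of $m$ states. Each path ends in $\bot$. A *call* to lure $j$ enters it with probability $\theta_j$ and otherwise leads to $\bot$. In the tabular instance, $\theta_j=1/\tau_j$.
- **Exits.** The exit at height $h\in\{0,\dots,G\}$ is a transition. It calls lure 1 with probability $\zeta^3(1-h/G)$, calls lure $\lceil h/L\rceil$ with probability $2\zeta^3h/G$, and otherwise leads to $\bot$.
- **Gates.** Gates $G,G-1,\dots,1$ form a descending path, followed by $y_0$. At gate $h$, an ordinary action moves down. The special action takes the exit at height $h$ with probability $1/2$, and otherwise moves down. *Block* $j$ consists of the gates with $\lceil h/L\rceil=j$.
- **Lock.** The lock is $y_0,\dots,y_\ell$. For $i<\ell$, the special action moves from $y_i$ to $y_{i+1}$. An ordinary action does so with probability $1/2$, and otherwise takes the exit at height 0. The goal $y_\ell$ gives the only reward, equal to one, and then takes the exit at height 0.
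- **Start.** The start state calls lure 1 with probability $\zeta$ and each other lure with probability $\zeta^2$. Otherwise it leads to gate $G$.

We call the gates and the lock together the *chain*. The uniform policy passes all gates most of the time, but almost never passes the lock.

**Why the learner fails.** Nearly all calls come from the start state, so the lure counts hardly depend on the policy. The lures therefore act as clocks. Lure $j\ge2$ is worth much less than lure 1 for about $\lambda\tau_j$ episodes, and later becomes worth the same. At that point, the special action becomes the better one in block $j$.

Block 1 closes first, and its length makes it close before the lock can be learned. Its abandoned gates would eventually look novel again. Before they do, block 2 closes and cuts off the traffic needed to relearn them. Block 3 does the same for block 2, and so on. Each retreat multiplies the elapsed time by $\zeta^{-6}$.

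### 4.2 Lower Bound

**Theorem 5 (Tabular detachment).** *There is a constant $C$ such that, for every sufficiently large $K$, some MDP with at most $K^C$ states and actions and $J^*\ge0.99$ has the following property. Run Algorithm 1 with one-hot features, $B(w)=\log(1+w)$, and any*
$$
N\ge1,\qquad \eta\in(0,1],\qquad 1\le\lambda\le2^K,\qquad \beta_t\ge2^{-K}.
$$
*Suppose that the update satisfies Assumptions 1–3 with $\kappa\le K$ and $\xi\le K^{-C}$. Then, with probability at least $1-2^{-K}$, none of the first $2^K$ episodes receives a reward, and every policy used in them has $J(\pi_t)\le2^{-K}$.*

In terms of the number of states, the bound is $2^{S^{1/C}}$. The condition on $\beta_t$ only prevents the exact critic from revealing a reward that the agent has never seen.

### 4.3 Application to Random Fourier Features

The tabular clocks use rare transitions. With a kernel, nearby states can play the same role. In the *RBF instance*, every $\theta_j$ equals one. We place $\bot$ at the origin of $\mathbb R^{S-1}$ and every other state on its own coordinate axis, at distance $\rho_s=\sqrt{-\log(1-v_s)}$. Here $v_s=1/(2\tau_j)$ on lure $j$, and $v_s=1/2$ elsewhere.

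**Theorem 6 (Kernel detachment).** *Fix $B(w)=\log(1+w)$, or $B(w)=w^\alpha$ with $\alpha\in(0,1]$. Theorem 5 holds for this bonus, the RBF instance and the kernel $e^{-\|x-x'\|^2/2}$, with $C$ depending only on $\alpha$. It also holds when this kernel is replaced by $D\ge K^C$ random Fourier features, for a set of feature draws of probability at least $0.99$.*

The case $\alpha=1/2$ is the usual standard deviation bonus. The kernel is well specified for the task: every extrinsic value function vanishes on the lures and at $\bot$, so its RKHS norm is at most $\sqrt{2S}$.

## 5 Forgetting for Efficient Exploration in RL

### 5.1 Resetting the Counts

Theorem 5 needs both a local learner and a cumulative bonus.

For the first point, suppose that each $\pi_t$ maximizes the expected tabular bonus over all policies, with $N=\lambda=\beta_t=1$. While the goal is unvisited, this expectation is at least $0.99\log2$. The bonuses collected in $T$ episodes telescope to at most $S\log(1+T)$. Hence the goal remains unvisited with probability $O(S\log T/T)$.

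For the second point, keep the learner and change only the data behind the bonus.

**Theorem 7 (Forgetting).** *Consider any acyclic MDP with $S$ states, and let $\varepsilon\in(0,1)$. Set*
$$
\eta=(\varepsilon/100S)^5,\quad N=\lceil\eta^{-3}\rceil,\quad T=\lceil\eta^{-2}\rceil,\quad \lambda=N\varepsilon/(4S),\quad \beta_t=2\lambda.
$$
*Run Algorithm 1 with one-hot features, $B(w)=\log(1+w)$ and CPI with $\nu=0$, but compute $w_t$ from batch $t-1$ alone. The critic may have additive error $\eta$ at visited states. With probability at least $1-\varepsilon$,*
$$
\frac1T\sum_{t=2}^{T+1}\big(J^*-J(\pi_t)\big)\le\varepsilon.
$$

For fixed $\varepsilon$ and large $K$, these hyperparameters are allowed in Theorem 5. The same learner therefore needs more than $2^K$ episodes with cumulative counts, and $\mathrm{poly}(K)$ episodes without them. In both cases the critic is given.

The proof combines familiar ideas. The last-batch bonus is approximately the gradient of a concave function of the current occupancy, as in Hazan et al. (2019). CPI increases that function, and the known-state argument of Kearns and Singh (2002) shows that it can only stall near the optimum.

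### 5.2 Details that Matter

The lower bounds concern tabular policies and constant steps measured in probability. They do not cover bounded steps in logit space, unclipped natural policy gradient, annealed steps, or neural policies that change at unvisited states. They also do not cover running normalization of the states, or critics whose errors violate Assumption 3. The exponent $C$ is large. The results rule out a polynomial guarantee for this class of learners, but they do not predict performance on any particular benchmark.

## 6 Conclusion

An exact information-gain bonus does not guarantee efficient exploration for a clipped on-policy learner. The policy can lose a route that the bonus still remembers, and an environment can make this happen repeatedly. In the tabular case, resetting the counts removes the obstruction for CPI.

**Broader impact.** A guarantee for the accuracy of an uncertainty estimate does not by itself give a guarantee for exploration. Policy covers, planning and fresh-data bonuses each avoid a failure that occurs even when estimation is perfect.

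**Future directions.** It remains open whether a similar bound holds for softmax natural policy gradient, for Monte Carlo critics, or for the tabular $n^{-1/2}$ bonus.

## Appendix A. Full Proofs

### A.1 Clipped Updates

*Proof of Proposition 4.* Locality holds by definition, and CPI clearly satisfies Assumption 2.

Suppose that PPO-clip moves by more than $\eta$. Then some action has $\varrho_a>1+\eta$ and another has $\varrho_{a'}<1-\eta$. On these ranges, the term of $a$ is nonincreasing in its ratio and the term of $a'$ is nondecreasing. Moving a little mass from $a$ to $a'$ gives a nearer maximizer, which is a contradiction.

Now suppose that $Q_t(s,\cdot)$ takes two values. We claim that every worse action satisfies
$$
\pi_{t+1}(a|s)\le(1-\eta)\pi_t(a|s)+\eta\nu/A\le\pi_t(a|s).
$$
For CPI this is immediate. It remains true with relative critic error $\xi/2$ when $g\ge\xi$, because such an error cannot change which actions are better. For PPO-clip, any mass above $\max\{(1-\eta)\pi_t(a|s),\nu/A\}$ could be moved to a better action with a strict gain.

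Summing over the worse actions gives $p'\ge p$. If $p\le1/2$, it also gives $p'\ge p+\eta(1-p-\nu)\ge p+\eta/4$. ∎

### A.2 Posterior Variance

Let $n_t(s)$ count the visits to $s$ before batch $t$, and put
$$
M_t=\lambda+N(t-1),\qquad u_t=M_t^{-\alpha}.
$$

**Lemma 8.** *In the RBF instance, for every history and every $s\ne\bot$,*
$$
\frac{1-\zeta}{n_t(s)+\lambda/v_s}\le w_t(s)\le(1+\zeta)\Big(\frac1{n_t(s)+\lambda/v_s}+\frac1{M_t}\Big).\tag{1}
$$
*This holds for the exact kernel. For $D$ random Fourier features, it holds with probability at least $0.99$ once $D$ exceeds a constant multiple of $S^2/\zeta^2$.*

*Proof.* Let $a_s=\sqrt{1-v_s}$. The kernel between distinct states is $a_sa_{s'}$, with $a_\bot=1$. The Gaussian process is therefore $f(s)=a_sf(\bot)+\sqrt{v_s}\,\gamma_s$, where $f(\bot)$ and the $\gamma_s$ are independent standard normals.

Given $f(\bot)$ and observations with noise variance $\lambda$, the variance of $f(s)$ is $\lambda/(n_t(s)+\lambda/v_s)$. Its conditional mean is affine in $f(\bot)$, with slope in $[0,1]$. Since $\bot$ is observed in every episode, its posterior variance is at most $\lambda/M_t$. The law of total variance gives (1) without the factors $1\pm\zeta$.

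For features $\phi_i(x)=\sqrt{2/D}\cos(\omega_i^\top x+\vartheta_i)$, with standard normal frequencies and uniform phases, define
$$
z_\bot=\phi(\bot),\qquad z_s=\big(\phi(s)-a_s\phi(\bot)\big)/\sqrt{v_s}.
$$
The Gram matrix $\Gamma$ of these vectors has expectation $I$. Since $\rho_s^2\le2v_s$ and $1-a_s\le\rho_s$, we have $|z_{s,i}|\le2D^{-1/2}(1+|\omega_{i,s}|)$. Hence $\mathbb E\|\Gamma-I\|_F^2=O(S^2/D)$, and Markov's inequality gives $\|\Gamma-I\|\le\zeta$ with probability at least $0.99$.

On this event, every linear combination of state features has its exact squared norm up to a factor $1\pm\zeta$. The claim follows from the identity
$$
w(s)=\min_c\Big\{\lambda^{-1}\Big\|\phi(s)-\sum_ic_i\phi(x_i)\Big\|^2+\|c\|^2\Big\}.\qquad∎
$$

### A.3 Notation and Concentration

We prove Theorems 5 and 6 together. In the RBF case, fix features that satisfy (1). In both cases,
$$
w_t(s)\le\min\{2,\ 3/(n_t(s)+\lambda)\},\qquad w^\alpha/2\le B(w)\le w^\alpha\quad\text{for }w\le2.\tag{2}
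$$

We may assume $N\le2^K$, since otherwise all the episodes in question use the uniform policy. We consider $t\le\lceil2^K/N\rceil$, so that $u_t\ge2^{-K-1}$.

Assumption 3 is invariant under scaling. We therefore divide rewards by $\beta_t$. The bonus becomes $B(w_t)$, and the goal reward is at most $2^K$. For large $K$,
$$
e^{-\Lambda}\cdot(\text{total reward and bonus on the chain})\le e^{-3K}\big(2^K+2(G+\ell+1)\big)\le u_t.\tag{3}
$$

Write $x\lesssim y$ if $x\le K^cy$ for a constant $c$ that depends only on $\alpha$. In particular, $c$ does not depend on $m$, $t$ or the hyperparameters. Let $p_t(s)$ be the probability of the special action, and let $\delta=K^{-4}$.

Put $T_j=\lambda\zeta^{1-6j}$ for $j\ge0$. Then $T_{j-1}/\zeta=\lambda\tau_j$ and $T_j=\lambda\tau_j\zeta^{-5}$. *Epoch* $j\ge2$ consists of the iterations with $T_j\le M_t<T_{j+1}$. Epoch 1 consists of those with $M_t<T_2$. Only epochs $j\le K$ occur.

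The *plug* of a block is its top $4\Lambda$ gates. A batch *crosses* a block or a plug if one of its episodes reaches the chain state just below it. The *passage probability* of a block or plug is $\prod_h(1-p_t(h)/2)$, taken over its gates.

For adapted indicators $\chi_i$ with conditional means $\mu_i$, and a fixed $x\in(0,1]$, with probability at least $1-2e^{-\Lambda}$,
$$
\Big|\sum_{i\le n}(\chi_i-\mu_i)\Big|\le x\sum_{i\le n}\mu_i+\Lambda/x\quad\text{for all }n.\tag{4}
$$
This is Ville's inequality, since the conditional expectation of $e^{\pm x(\chi_i-\mu_i)}$ is at most $e^{x^2\mu_i}$. We work on the event where the following hold.

- **(E1)** No episode visits a chain state $s$ with $d^{\pi_t}(s)\le e^{-\Lambda}$.
- **(E2)** Inequality (4) holds with $x=1/2$ for the visits to each chain state, and with $x=\zeta$ for the entries to each lure.
- **(E3)** For each $j$, inequality (4) holds with $x=1/2$ for the indicators that batch $t$ crosses plug $j$, over $I_j=\{t:T_j\le M_t\le T_j/\zeta\}$.

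Visit probabilities decrease along the chain, so each episode violates (E1) with probability at most $e^{-\Lambda}$. The total failure probability is at most $(2^{K+1}+\mathrm{poly}(K))e^{-3K}\le2^{-K}$. The rest of the argument is deterministic.

### A.4 The Lures Are Clocks

Let $Z_t(j)$ be the expected bonus from a call to lure $j$.

**Lemma 9.** *We always have $Z_t(1)\ge G^2mu_t/8$. For $j\ge2$:*

*(a) if $M_t\le T_{j-1}/\zeta$, then $Z_t(j)\le Z_t(1)/(10G)$;*

*(b) if $M_t\ge T_j$, then $|Z_t(j)-Z_t(1)|\le Z_t(1)/(10G)$.*

*Proof.* On lure 1 we have $w_t\ge1/(4M_t)$, so (2) gives the first claim.

For (a), we have $M_t\le\lambda\tau_j$. In the tabular instance, $Z_t(j)\le m/(\lambda\tau_j)\le mu_t$. In the RBF instance, (1) gives $w_t\le3/M_t$ on lure $j$, so $Z_t(j)\le3mu_t$. The ratio to $Z_t(1)$ is at most $24/G^2$.

For (b), an exit calls any given lure with probability at most $2\zeta^3$. Under every policy, lure $j$ is therefore entered with probability $(1+O(\zeta))\zeta^2\theta_j$. We have $\zeta^2\theta_jM_t\ge\lambda\theta_j\tau_j\zeta^{-3}$, with $\theta_j\tau_j\ge1$, and $\Lambda\le1/\zeta$. By (E2), the count of lure $j$ is $(1+O(\zeta))\zeta^2\theta_jM_t$.

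The term added to this count in $w_t$ is $\lambda$ in the tabular instance and $2\lambda\tau_j$ in the RBF instance. This term, and the term $1/M_t$ in (1), change $w_t$ by a relative amount $O(\zeta)$. Also $w_t=O(\zeta)$, so $B(w_t)=(1+O(\zeta))w_t^\alpha$. Since either $\alpha=1$ or $\theta_j=1$,
$$
Z_t(j)=(1+O(\zeta))\,m\,(\zeta^2M_t)^{-\alpha}.
$$
The same argument gives $Z_t(1)=(1+O(\zeta))G^2m(\zeta M_t)^{-\alpha}$. The leading terms agree because $G^2=\zeta^{-\alpha}$, and the error is small enough because $\zeta\le G^{-2}$. ∎

### A.5 Dynamics of the Gates

Put $U_t=\zeta^3Z_t(1)$. Take an ordinary action at gate $h$ and then follow $\pi_t$. Let $h'<h$ be the height of the exit that is eventually taken, and set $\Delta_t(h)=\mathbb E[h-h']\ge1$. Let $R_t(h)$ be the expected reward and bonus collected on the chain along the way. We call $h$ *calm* at time $t$ if
$$
R_t(h)\le U_t/(10G).
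$$

**Lemma 10.** *Let $h$ be a gate of block $j$.*

*(a) If $j\ge2$ and $M_t\le T_{j-1}/\zeta$, then $p_{t+1}(h)\le p_t(h)$.*

*(b) Suppose that $j=1$ or $M_t\ge T_j$, and that $h$ is visited and calm. Then*
$$
p_{t+1}(h)\ge\max\Big\{p_t(h),\ \min\Big\{\tfrac12,\ p_t(h)+\frac{\eta\,\Delta_t(h)}{10KG}\Big\}\Big\}.
$$

*Proof.* The value of the exit at height $h$ is
$$
X(h)=\zeta^3\big[(1-h/G)Z_t(1)+2(h/G)Z_t(j)\big]\ge U_t(1-h/G),
$$
and $X(0)=U_t$. Ordinary actions have value $Y=\mathbb EX(h')+R_t(h)$. The special action has value $(X(h)+Y)/2$.

In case (a), Lemma 9 gives $X(h)\le U_t(1-h/G+0.2/G)$, while $Y\ge U_t(1-h/G+1/G)$. The ordinary actions are better, with relative gap at least $0.4/G$.

In case (b), Lemma 9 gives $|X(k)/U_t-1-k/G|\le0.2/G$ for every $k\le h$. Thus $X(h)-X(h')\ge0.6\,U_t(h-h')/G$. Calmness then gives $X(h)-Y\ge U_t\Delta_t(h)/(2G)$. Since $X(h)\le2.5\,U_t$, the special action is better, with relative gap at least $\Delta_t(h)/(10G)$.

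For large $C$, both gaps exceed $\xi$. Assumptions 1 and 3 finish the proof. ∎

By part (a), gates in blocks $j,\dots,K$ have $p_t\le1/A$ while $M_t\le T_{j-1}/\zeta$. Since $(1-K\zeta)(1-G/A)\ge1/2$, we obtain:

**(O)** *If $j\ge2$ and $M_t\le T_{j-1}/\zeta$, then every gate in blocks $j,\dots,K$, and the top gate of block $j-1$, has visit probability at least $1/2$.*

**Lemma 11.** *Let $M_t^*=\min\{M_t,\lambda+N/\eta\}$.*

*(a) In epoch $j$, each gate in a block $i\ge j-1$ has bonus $\lesssim u_t$.*

*(b) Each gate has bonus $\lesssim(M_t^*)^{-\alpha}$. If $p_t\le1/\ell$ throughout the lock, the expected bonus collected in the lock, starting from $y_0$, is also $\lesssim(M_t^*)^{-\alpha}$.*

*Proof.* Suppose that a chain state had visit probability at least $q$ in each of $k$ past episodes. By (E2), $kq\le2n_t+4\Lambda$. As $\lambda\ge1$, inequality (2) shows that its bonus is $\lesssim(kq+\lambda)^{-\alpha}$.

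For (a), property (O) allows $q=1/2$ and $k+\lambda\ge\min\{M_t,T_{i-1}/\zeta\}\gtrsim M_t$. For $i=1$, the same inequality holds with $k=0$.

For (b), Assumption 2 gives $p\le2/A$ everywhere during the first $\lceil1/(\eta A)\rceil$ batches. In these batches, each gate has visit probability at least $1/2$, and $y_i$ has visit probability at least $2^{-i-1}$. Here $k+\lambda\ge M_t^*/A$. This proves the bound for gates, and shows that $y_i$ has bonus $\lesssim2^i(M_t^*)^{-\alpha}$. If $p_t\le1/\ell$ on the lock, then $y_i$ is reached from $y_0$ with probability at most $2^{-i}(1+1/\ell)^i\le3\cdot2^{-i}$. Summing over $i$ gives the claim. ∎

Call a block *sealed* if its passage probability is at most $e^{-3\Lambda}$. By (E1), a sealed block is not crossed, and every visited gate in it is reached from the top of the block with probability above $e^{-\Lambda}$. Each gate lets an episode through with probability at least $1/2$. Consequently:

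**(S)** *After an ordinary action at a visited gate of a sealed block, or at any gate above that block, the probability of getting below the block is at most $2e^{-2\Lambda}\le e^{-\Lambda}$.*

**Lemma 12.** *Let $I$ be an interval of iterations during which $j=1$ or $M_t\ge T_j$. Suppose that all visited gates of block $j$ are calm throughout $I$. Then $p_t$ is nondecreasing on block $j$ during $I$, and the following hold.*

*(a) If the block is unsealed after $I$, then at most $\delta/\eta$ batches of $I$ cross it. In any case, at most $1+\delta/\eta$ do.*

*(b) If $I$ is epoch $j$ and $T_j\ge60KGN/\eta$, then after $I$ the plug of block $j$ has passage probability $q\le56KG/(\eta T_j)$.*

*Proof.* Monotonicity follows from Lemma 10(b) and locality.

For (a), let $W$ be the sum of $p_t(h)$ over the block. While the block is unsealed, $W\le6\Lambda$. Cut the block into $48\Lambda$ segments of $2K^8$ gates. On at least half of these segments, the sum of $p_t$ is at most $1/4$. The upper halves of such segments contain at least $L/4$ gates, and each of these gates has $p_t\le1/4$ and $\Delta_t\ge K^8/2$.

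A crossing batch visits all these gates. By Lemma 10(b), it increases $W$ by at least
$$
\frac L4\cdot\frac{\eta K^8}{20KG}=\frac{\eta K^6}{80}.
$$
If the block is still unsealed after $k$ crossings, then $k\eta\le480\Lambda/K^6\le\delta$. For the second statement, apply this bound to the iterations before the last crossing.

For (b), each crossing of the plug raises every $p_t(h)$ on it by at least $\eta/(10KG)$, until it reaches $1/2$. Once all have reached $1/2$, the passage probability is at most $(3/4)^{4\Lambda}\le e^{-\Lambda}$, and (E1) forbids further crossings. So the plug is crossed at most $6KG/\eta$ times during $I$.

The set $I_j\subset I$ contains at least $T_j/N$ iterations. By (O) and monotonicity, each of them crosses the plug with conditional probability at least $1-(1-q/2)^N\ge\frac14\min\{1,Nq\}$. Now (E3) gives
$$
\frac{T_j}{8N}\min\{1,Nq\}\le\frac{6KG}\eta+2\Lambda\le\frac{7KG}\eta.
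$$
The assumption on $T_j$ forces $Nq<1$, and the claim follows. ∎

### A.6 Proof of Theorems 5 and 6

Let $j_0$ be the least $j\ge1$ with $T_j\ge60KGN/\eta$. The *first phase* consists of all epochs up to $j_0$, and its *guard* is block 1. Each later epoch $j$ is a separate phase, whose guard is block $j$. There are at most $K$ phases. We prove the following by induction on $t$.

**Claim.** *In the first phase, every visited gate is calm. In each later phase, every visited gate of the guard is calm.*

It suffices to show $R_t(h)\lesssim u_t$ for these gates. Indeed, Lemma 9 gives $U_t\ge\zeta^3mu_t/8$. The constant hidden in $\lesssim$ does not depend on $m$ or $t$, so one sufficiently large polynomial $m$ makes them all calm.

Assume the claim before time $t$.

**Step 1: the lock is still closed.** A batch that visits the lock crosses the current guard. By Lemma 12(a), at most $K(1+\delta/\eta)$ earlier batches have visited the lock.

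If $\eta\le\delta$, Assumptions 1 and 2 give
$$
p_t\le1/A+2K\delta\le1/\ell\quad\text{throughout the lock}.\tag{5}
$$
If $\eta>\delta$, at most $2K$ batches have visited the lock. An unvisited lock state lets an episode through with probability at most $0.6$, and $0.6^{2\Lambda}\le e^{-\Lambda}$. By (E1) and induction on $k$, after $k$ such batches only states $y_i$ with $i<2\Lambda k$ have been visited. The last $2\Lambda$ states before the goal are therefore unvisited.

In both cases,
$$
\Pr_{\pi_t}(\text{reach }y_\ell\mid\text{start at }y_0)\le e^{-\Lambda}.\tag{6}
$$
By (3), the goal reward contributes at most $u_t$ to any $R_t(h)$. It remains to bound the bonuses.

**Step 2: the first phase.** Here $M_t<T_{j_0+1}\lesssim\lambda+N/\eta$, by the minimality of $j_0$. Thus $M_t\lesssim M_t^*$, and Lemma 11(b) shows that every gate has bonus $\lesssim u_t$.

If block 1 is unsealed, Lemma 12(a) gives $p_t\le1/A+\delta\le1/\ell$ on the lock. The lock then contributes $\lesssim u_t$, by Lemma 11(b). If block 1 is sealed, the lock contributes at most $u_t$, by (S) and (3). In both cases, $R_t(h)\lesssim u_t$ at every visited gate.

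**Step 3: epoch $j>j_0$.** Let $h$ be a visited gate of block $j$. By Lemma 11(a), blocks $j$ and $j-1$ contribute $\lesssim u_t$ to $R_t(h)$. If block $j$ is sealed, (S) and (3) bound everything below it, and we are done.

Suppose that block $j$ is unsealed. By Lemma 12(a), plug $j-1$ has been visited in at most $\delta/\eta$ earlier batches of this epoch. Each of its probabilities has moved by at most $\delta$. Every factor $1-p/2$ is at least $1/2$, so its passage probability $q$ has grown by a factor of at most $(1+\delta)^{4\Lambda}\le2$. Lemma 12(b), applied to epoch $j-1\ge j_0$, now gives
$$
q\lesssim\frac1{\eta T_{j-1}}\lesssim\frac1{\eta M_t}.
$$

The expected chain bonus collected after passing this plug is $\lesssim\eta^\alpha$. If $\eta>\delta$, this holds because every bonus is at most 2. If $\eta\le\delta$, it follows from (5) and Lemma 11(b), since $M_t^*\ge1/\eta$.

As $q\le1$ and $\alpha\le1$, the states below the plug contribute
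$$
\lesssim q\,\eta^\alpha\le(q\eta)^\alpha\lesssim u_t.
$$
This proves the claim.

Inequality (6) therefore holds at every iteration considered. It gives $J(\pi_t)\le e^{-\Lambda}\le2^{-K}$, and (E1) shows that the goal is never visited. Taking ordinary actions at the gates and the special action in the lock gives $J^*\ge1-K\zeta\ge0.99$. The number of states, the number of actions and the number of features required by Lemma 8 are all polynomial in $K$. ∎

### A.7 Forgetting

*Proof of Theorem 7.* Let $\mu=\varepsilon/(4S)$ and $d_t=d^{\pi_t}$. Sums run over nonterminal states. Define
$$
F(\pi)=J(\pi)+2\mu\sum_s\log\big(1+d^\pi(s)/\mu\big)\in[0,1+2S],\qquad \bar b_t(s)=\frac{2\mu}{d_t(s)+\mu}.
$$
Let $\bar Q_t$ and $\bar V_t$ be the values of $\pi_t$ for the reward $r+\bar b_t$, where $\bar V_t(s)$ includes the reward at $s$. Put
$$
g_t(s)=\max_a\bar Q_t(s,a)-\sum_a\pi_t(a|s)\bar Q_t(s,a),\qquad \mathcal G_t=\sum_{s:\,d_t(s)\ge\mu}g_t(s).
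$$

*Small local gaps imply near-optimality.* Let $V^*$ be the optimal extrinsic value. If $d_t(s)<\mu$, then $\bar V_t(s)\ge\bar b_t(s)\ge1\ge V^*(s)$. Otherwise, with $s'$ drawn after an optimal action,
$$
V^*(s)-\bar V_t(s)\le g_t(s)+\mathbb E\big[V^*(s')-\bar V_t(s')\big].
$$
Unroll this inequality from the start state, and use $\sum_sd_t(s)\bar b_t(s)\le2\mu S$. This gives
$$
J^*-J(\pi_t)\le\mathcal G_t+\varepsilon/2.\tag{7}
$$

*The critic is close to $\bar Q_t$.* By Hoeffding's inequality, all empirical visit frequencies in the first $T+1$ batches are within $\eta$ of their means, except with probability $2S(T+1)e^{-2/\eta}\le\varepsilon$. On this event, every state with $d_t(s)\ge\mu$ is visited in batch $t$.

Coupling consecutive policies gives $|d_{t+1}(s)-d_t(s)|\le S\eta$. Also, $|\log(1+w)-w|\le w^2/2$. Hence, for $t\ge2$,
$$
|b_t(s)-\bar b_t(s)|\le\frac2\mu(\eta+S\eta)+\frac1\lambda.
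$$
At visited states, the critic is therefore within $6S^2\eta/\mu$ of $\bar Q_t$.

*Each step increases $F$.* The gradient of $F$ with respect to the visit probabilities is $r+\bar b_t$. Its Hessian is diagonal, with entries of absolute value at most $2/\mu$. Taylor's theorem and the performance difference identity give
$$
\begin{aligned}
F(\pi_{t+1})-F(\pi_t)&\ge\sum_sd_{t+1}(s)\sum_a(\pi_{t+1}-\pi_t)(a|s)\,\bar Q_t(s,a)-\frac{S^3\eta^2}\mu\\
&\ge\frac{\eta\mu}2\,\mathcal G_t-\frac{13S^3\eta^2}\mu\ \ge\ \frac{\eta\mu}2\Big(\mathcal G_t-\frac\varepsilon4\Big).
\end{aligned}
$$
The second line uses $g_t\ge0$, and $d_{t+1}(s)\ge\mu/2$ whenever $d_t(s)\ge\mu$. Summing over $t=2,\dots,T+1$ yields
$$
\frac1T\sum_t\mathcal G_t\le\frac\varepsilon4+\frac{2(1+2S)}{\eta\mu T}\le\frac\varepsilon2.
$$
Together with (7), this proves the theorem. ∎
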